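# A Johnson-Lindenstrauss Lemma for the Fractional Power Estimator: Dimension Reduction from $l_\alpha$ to $l_q$ ($q<\alpha$) Using Truncated Stable Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable random projections, read with the *fractional power* estimator of Li and Hastie, map $l_\alpha$ data into $l_q^k$ with $q<\alpha$. Any one distance is estimated well. For $\alpha<2$, however, linear maps may need $k$ polynomial in $n$ to preserve all distances among $n$ points. We show that a nonlinear correction removes this obstacle. For $1\le\alpha\le2$ and $0<q<\alpha$, any $n$ points in $l_\alpha$ embed into $l_q^k$ with distortion $1+\epsilon$, where $1/n\le\epsilon\le1$ and
$$k=O\left(\epsilon^{-2}\log n+\left(\epsilon^{-1}\log n\right)^{\alpha/(\alpha-q)}\right).$$
The earlier bounds were polynomial in $n$ for $\alpha=1$ and $n^{o(1)}$ for $1<\alpha<2$. For $\alpha=1$ and fixed $\epsilon$, our bound is optimal up to one factor of $\log n$. For $q<\alpha/2$ and small $\epsilon$, the first term dominates, with a constant given by the asymptotic variance of the estimator. We also prove that polynomial dimension is necessary when $\alpha<1$ or when the power is negative.

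## 1 Introduction

Distance-based methods in learning and retrieval usually need *all* pairwise distances of a dataset to be accurate at once. Let $X\subset\mathbb R^D$ be the set of $n\ge2$ distinct rows of a data matrix. For $0<\alpha\le 2$, write
$$d(x,y)=\sum_{i=1}^D|x_i-y_i|^\alpha,\qquad \|x-y\|_\alpha=d(x,y)^{1/\alpha}.$$
When $\alpha=2$, the Johnson-Lindenstrauss (JL) Lemma [9] preserves all these distances in $O(\epsilon^{-2}\log n)$ dimensions. When $\alpha=1$, Brinkman and Charikar [4] showed that an embedding into $l_1^k$ with constant distortion may need $k=n^{\Omega(1)}$.

*Stable random projections* [8] approach the problem through estimation. Let $S$ have characteristic function $e^{-|t|^\alpha}$, and put $W=|S|^\alpha$. One projection is $f(x)=\sum_i r_ix_i$, where the $r_i$ are independent copies of $S$. For each pair of points,
$$|f(x)-f(y)|^\alpha/d(x,y)\ \text{ has the law of } W. \tag{1}$$
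Given projected vectors $v,v'\in\mathbb R^k$, Li and Hastie [15] proposed the fractional power estimator. Without its bias correction, it is
$$\hat d(v,v')=\left(\frac1{k\gamma}\sum_{j=1}^k|v_j-v'_j|^{q}\right)^{1/\lambda},\qquad q=\lambda\alpha,\quad \gamma=\mathrm E\,W^\lambda. \tag{2}$$
For $-\frac1{2\alpha}<\lambda<\frac12$, its asymptotic relative variance is $g(\lambda;\alpha)/k$, where
$$g(\lambda;\alpha)=\frac{\mathrm{Var}(W^\lambda)}{\lambda^2\gamma^2}.$$
At the best power $\lambda^*$, they found this to be close to the Cramér-Rao bound.

The estimator (2) is just a power of the $l_q$ distance between $v$ and $v'$. Li and Hastie observed that the impossibility result of [4] does not cover it, and they left its tail bounds open. This raises the question of whether it satisfies a JL Lemma. Equivalently, does dimension reduction in $l_\alpha$ become possible once the exponent of the target space is lowered?

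### 1.1 Our Contribution: *Truncated* Stable Random Projections

We answer this question with polylogarithmic dimension. The answer is yes for every $1\le\alpha\le2$ and every $0<q<\alpha$, however close $q$ is to $\alpha$.

The difficulty is that the ratio in (1) is heavy-tailed, so among $n$ points some pairs have very large ratios. We show that these outliers can be blamed on few *points*. After deleting each point with probability $O(M^{-1}\log n)$, no ratio larger than $M$ remains. We then give the deleted points new values by Lipschitz extension. The new projection has bounded ratios on all pairs, and it usually agrees with the old one on any given pair.

For fixed small $\epsilon$, our bounds on $k$ are as follows, up to constants. The parameter $\kappa$, defined in Section 3, measures how badly the triangle inequality fails in $X$. It can be a power of $n$ when $\alpha<1$.

| Range | Sufficient | Necessary |
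|---|---|---|
| $\alpha=1$, $0<q<1$ | $(\log n)^{1/(1-q)}$ | $(\log n)^{\max\{1,\,q/(1-q)\}}$ |
| $1<\alpha<2$, $0<q<\alpha$ | $(\log n)^{\alpha/(\alpha-q)}$ | $\log n$ |
| $0<q<\alpha<1$ | $(\kappa^q\log n)^{\alpha/(\alpha-q)}$ | $\kappa^{q/(1-q)}$, for every $X$ |
| $-1<q<0$ | not studied | $n^{-q}$ |

### 1.2 Applications

- *Data in $l_1$.* The polynomial lower bound of [4] disappears when the target exponent is lowered from $1$ to any fixed $q\in(0,1)$. For example, $O(\epsilon^{-2}\log^2n)$ coordinates suffice when $q=1/2$.

- *Normed targets.* For $1<\alpha<2$, any $n$ points in $l_\alpha$ embed with distortion $1+\epsilon$ into $l_1^k$, with $k=O((\epsilon^{-1}\log n)^{\alpha/(\alpha-1)})$. Algorithms designed for $l_1$ can be run on the reduced data.

- *Powers of distances.* Let $1\le p<2$ and $p/2\le\theta<1$. A finite subset of $l_p$ with the metric $\|x-y\|_p^\theta$ embeds isometrically into $l_{p/\theta}$ [2, 17]. Taking $\alpha=p/\theta$ and $\lambda=\theta$, we embed this metric back into $l_p^k$ with distortion $1+\epsilon$ and $k=O((\epsilon^{-1}\log n)^{1/(1-\theta)})$.

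## 2 Previous Results

- *Other estimators.* The sample median [8] and the geometric mean [14] recover all distances from $O(\epsilon^{-2}\log n)$ stable projections. Neither is a norm or a quasi-norm of the projected difference.

- *The same exponent, $q=\alpha$.* For $\alpha=1$, polynomial dimension is necessary [4, 13]. For $1<\alpha<\infty$, a recent preprint [18] obtains dimension $n^{o(1)}$ at any fixed distortion greater than one.

- *A smaller exponent, $q<\alpha$.* Johnson and Schechtman [10] and Pisier [19] embed $l_\alpha^m$ into $l_q^{O(m)}$, using bounded substitutes for stable variables. Combined with [18], this gives dimension $n^{o(1)}$ for our problem when $1<\alpha<2$. For $\alpha=1$, we know of no earlier bound below a power of $n$.

- *Restricted guarantees.* Bartal and Gottlieb [3] use bounded functions of stable projections to preserve distances in a bounded range. Eskenazis [6] obtains logarithmic dimension, with additive error, for sets satisfying a pointwise bound. Our result places no condition on the data when $\alpha\ge1$.

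- *Linear maps.* These need polynomial dimension for $\alpha<2$ [5, 12]. Theorem 2 records the form of this fact that applies here.

## 3 The Truncated Stable Random Projection

All logarithms are natural. We begin with two standard facts.

**Lemma 1** *Let $0<\alpha\le2$. Then $\Pr(W>t)\le3/t$ for all $t>0$. Moreover, there is a map $x\mapsto\bar x$ from $X$ to $\mathbb R^n$ such that $\|\bar x-\bar y\|_2^2=d(x,y)$.*

**Proof:** The truncation inequality for characteristic functions gives
$$\Pr(|S|>u)\le\frac u2\int_{-2/u}^{2/u}\left(1-e^{-|t|^\alpha}\right)dt\le\frac{2^{\alpha+1}}{\alpha+1}u^{-\alpha}\le3u^{-\alpha}.$$
By Schoenberg's theorem [20], the real line with the metric $|s-t|^{\alpha/2}$ embeds isometrically into Hilbert space. Apply this in each coordinate, take the direct sum, and restrict to the span of the $n$ images. ∎

The next lemma assigns to every point, at every scale, a random *reference point* in $X$. Nearby points often share their reference point, and the total cost over all scales is only logarithmic. Write TV for total variation distance. The proof is in Appendix A.

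**Lemma 2** *There are probability measures $\mu_{x,s}$ on $X$, indexed by $x\in X$ and $s\in\{2^j:j\in\mathbb Z\}$, such that*
$$\mathrm{TV}(\mu_{x,s},\mu_{y,s})\le0.4\quad\text{whenever } d(x,y)\le s, \tag{3}$$
$$\sum_s\frac1s\sum_{c\in X}d(x,c)\,\mu_{x,s}(c)\le16\log n\quad\text{for every }x. \tag{4}$$

Fix $M\ge1$ and draw a stable projection $f$. Let $G$ be the set of points $x$ for which
$$\mu_{x,s}\left\{c:\ |f(x)-f(c)|^\alpha>Ms/8\right\}\le\tfrac14\quad\text{at every scale } s. \tag{5}$$
Lemma 3, proved in Appendix B, is the main step.

**Lemma 3** *Part 1: Every $x\in X$ satisfies $\Pr(x\notin G)\le C_0M^{-1}\log n$, where $C_0=1536$. For every outcome of $f$,*
$$|f(x)-f(y)|^\alpha\le M\,d(x,y)\qquad\text{for all }x,y\in G. \tag{6}$$

*Part 2: This is optimal for every $\alpha<2$. For $n=2^m$ and $M\ge1$, there is an $n$-point set on which any rule for choosing a subset satisfying (6) deletes some point with probability at least $c_\alpha\min\{1,M^{-1}\log n\}$.*

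We next restore the deleted points. Let $\rho(x,y)$ be the minimum of $\sum_i\|x_i-x_{i-1}\|_\alpha$ over all chains in $X$ from $x$ to $y$. This is a metric. Put
$$\kappa=\max_{x\ne y}\frac{\|x-y\|_\alpha}{\rho(x,y)}.$$
If $\alpha\ge1$, then $\kappa=1$. If $\alpha<1$, then $1\le\kappa\le n^{1/\alpha}$, because $d$ is a metric and a shortest chain has fewer than $n$ steps.

The *truncated stable projection* is McShane's extension [16] of $f$ from $G$:
$$\tilde f(x)=\min_{z\in G}\left\{f(z)+\kappa M^{1/\alpha}\rho(x,z)\right\},$$
with $\tilde f=0$ if $G$ is empty. By (6), $f$ is $\kappa M^{1/\alpha}$-Lipschitz on $(G,\rho)$. Therefore
$$\tilde f=f\ \text{ on }G,\qquad |\tilde f(x)-\tilde f(y)|\le\kappa M^{1/\alpha}\|x-y\|_\alpha\ \text{ on all of }X. \tag{7}$$

Our embedding $\Phi$ consists of $k$ independent copies of $\tilde f$. The following theorem is proved in Appendix C.

**Theorem 1** *Let $0<\alpha\le2$, $0<\lambda<1$, $q=\lambda\alpha$ and $\eta>0$. Put $V=g(\lambda;\alpha)$ if $\lambda<\frac12$, and $V=0$ otherwise. For every $n$-point set $X$ and every $1/n\le\epsilon\le1$, there is a map $\Phi:X\to\mathbb R^k$ such that*
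$$(1-\epsilon)\,d(x,y)\le\hat d(\Phi(x),\Phi(y))\le(1+\epsilon)\,d(x,y)\qquad\text{for all }x,y\in X,$$
*where*
$$k\le(4+\eta)\,V\,\frac{\log n}{\epsilon^2}+C\left(\frac{\kappa^q\log n}{\epsilon}\right)^{1/(1-\lambda)}. \tag{8}$$
*The constant $C$ depends only on $\alpha$, $\lambda$ and $\eta$.*

### 3.1 Special cases

When $\alpha\ge1$, we have $\kappa=1$. The bound (8) then depends on the data only through $n$, and not on $D$ or on the range of the distances.

When $\alpha=1$ and $\epsilon$ is fixed, $k=O((\log n)^{1/(1-q)})$. As $q\to0+$, the exponent tends to $1$, the value for the geometric mean estimator. As $q\to1-$, it diverges, and Theorem 2 shows that it must.

When $\alpha<1$ and $\epsilon$ is fixed, the dimension is polylogarithmic whenever $\kappa$ is. Theorem 2 gives the converse.

### 3.2 The Asymptotic Efficiency

Suppose $\alpha\ge1$, $0<\lambda<\frac12$, and $1/n\le\epsilon=o\left((\log n)^{-\lambda/(1-2\lambda)}\right)$. The second term of (8) is then negligible, so
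$$k\le(4+o(1))\,g(\lambda;\alpha)\,\frac{\log n}{\epsilon^2}.$$
This is the dimension that a union bound would give if the estimator were exactly normal with its asymptotic variance. The optimal power $\lambda^*$ of [15] goes from $0$ at $\alpha=1$ to $\frac12$ as $\alpha\to2-$. Whenever $0<\lambda^*<\frac12$, the near-optimal variance found there thus yields a guarantee for all pairs at once.

### 3.3 Lower Bounds

Write $|v|_q=\left(\frac1k\sum_j|v_j|^q\right)^{1/q}$. A map $\Phi:X\to\mathbb R^k$ has *distortion $A$* if, after rescaling,
$$\|x-y\|_\alpha\le|\Phi(x)-\Phi(y)|_q\le A\|x-y\|_\alpha\qquad\text{for all }x,y\in X.$$
Below, $c>0$ depends only on $\alpha$, $q$ and, in Parts 1, 3 and 4, on $A$. The proof is in Appendix D.

**Theorem 2** *Let $A\ge1$ and let $n$ be large.*

*Part 1: If $\alpha=1$ and $0<q<1$, some $n$-point set requires $k\ge c(\log n)^{q/(1-q)}$ for distortion $A$.*

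*Part 2: If $0<q<\alpha<1$, every set requires $k\ge(\kappa/A)^{q/(1-q)}$ for distortion $A$. Some $n$-point set has $\kappa=(n-1)^{1/\alpha-1}$.*

*Part 3: If $-1<q<0$, some $n$-point set requires $k\ge cn^{-q}$ for distortion $A$.*

*Part 4: If $0<q<\alpha<2$, there is an $n$-point set on which every linear map with distortion $A$ has $k\ge cn^{(2/\alpha-1)/(2/q-1)}$.*

*Part 5: If $q>0$ and $n^{-1/4}\le\epsilon\le\frac1{20}$, some $n$-point set requires $k\ge c\,\epsilon^{-2}\log n/\log(1/\epsilon)$ for distortion $1+\epsilon$.*

Consequently, among the exponents $-1<q<\alpha$ with $q\ne0$, polylogarithmic dimension suffices for all datasets **if and only if $\alpha\ge1$ and $q>0$**. By Part 5, the bound in Section 3.2 is optimal up to a factor $O(\log(1/\epsilon))$.

## 4 Discussion

Changing a function on a small set to make it Lipschitz is a classical device in the theory of Sobolev spaces [1]. There it relies on maximal inequalities in a fixed dimension. Lemma 2 replaces those inequalities for an arbitrary finite set. The integral bound behind it is a case of Verdú's formula for mismatched estimation in Gaussian noise [21], which we rederive. Summing the costs of all scales to $\log n$ is also familiar from tree embeddings [7].

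Two gaps remain at fixed distortion. For $\alpha=1$, our upper and lower bounds differ by up to a factor $\log n$. For $1<\alpha<2$, our lower bound is only $\Omega(\log n)$. Our argument does not cover the endpoint $q=\alpha$.

The map $\Phi$ is nonlinear and depends on the dataset, so it is not a one-pass streaming sketch. Part 4 of Theorem 2 shows that nonlinearity cannot be avoided.

## 5 Conclusion

The heavy tails of a stable projection can be removed by changing its value at a small random set of points. After this correction, the fractional power estimator preserves all distances among $n$ points of $l_\alpha$, $1\le\alpha\le2$, in polylogarithmic dimension. In particular, the polynomial barrier to dimension reduction in $l_1$ does not survive any fixed decrease of the target exponent to $q\in(0,1)$.

## A Proof of Lemma 2

We add Gaussian noise to the Euclidean image $\bar x$ from Lemma 1, and then try to decode. For $t>0$ and $z\in\mathbb R^n$, define
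$$m(t,z)=\frac{\sum_{c\in X}\bar c\,\exp\left(\langle\bar c,z\rangle-t\|\bar c\|_2^2/2\right)}{\sum_{c\in X}\exp\left(\langle\bar c,z\rangle-t\|\bar c\|_2^2/2\right)}.$$
Let $c(t,z)\in X$ be the point whose image is nearest to $m(t,z)$, with ties broken by a fixed order. Let $\xi$ be a standard normal vector in $\mathbb R^n$. Define $\mu_{x,s}$ as the law of $c(t,\,t\bar x+\sqrt t\,\xi)$, where $t$ is uniform on $[\frac1{2s},\frac1s]$ and independent of $\xi$.

*Proof of (3).* Suppose $d(x,y)\le s$ and fix $t\le1/s$. The laws of $t\bar x+\sqrt t\,\xi$ and $t\bar y+\sqrt t\,\xi$ are at total variation distance at most
$$\frac{\sqrt t\,\|\bar x-\bar y\|_2}{\sqrt{2\pi}}\le\frac1{\sqrt{2\pi}}<0.4.$$
Applying the same function $c(t,\cdot)$ and averaging over $t$ cannot increase this distance.

*Proof of (4).* Fix $x$ and put
$$F(t,b)=\log\sum_{c\in X}\exp\left(\langle\bar c-\bar x,b\rangle-\frac t2\|\bar c-\bar x\|_2^2\right).$$
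Then $F(0,0)=\log n$. Also $F\ge0$, because the term $c=x$ equals one. Direct differentiation gives
$$\nabla_bF(t,b)=m(t,t\bar x+b)-\bar x.$$
Each exponential in the sum is annihilated by $\partial_t+\frac12\Delta_b$. Hence
$$\partial_tF+\tfrac12\Delta_bF=-\tfrac12\|\nabla_bF\|_2^2.$$
All the derivatives appearing here are bounded. Gaussian integration by parts therefore gives
$$\frac{d}{dt}\,\mathrm E\,F(t,\sqrt t\,\xi)=-\frac12e(t),\qquad e(t)=\mathrm E\left\|m(t,t\bar x+\sqrt t\,\xi)-\bar x\right\|_2^2.$$
It follows that $\int_0^\infty e(t)\,dt\le2\log n$.

If $\bar c$ is the image nearest to $m$, then $\|\bar c-\bar x\|_2\le2\|m-\bar x\|_2$. Since $t$ has density $2s$ on its interval,
$$\frac1s\sum_cd(x,c)\,\mu_{x,s}(c)\le8\int_{1/(2s)}^{1/s}e(t)\,dt.$$
These intervals tile $(0,\infty)$. Summing over $s$ proves (4). ∎

## B Proof of Lemma 3

*Part 1.* The measures $\mu_{x,s}$ do not depend on $f$. By (1) and Lemma 1, the left side of (5) has expectation at most
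$$\frac{24}{Ms}\sum_cd(x,c)\,\mu_{x,s}(c).$$
Markov's inequality, a union bound over $s$, and (4) give
$$\Pr(x\notin G)\le\frac{4\cdot24\cdot16\log n}{M}=\frac{C_0\log n}M.$$

Now take distinct $x,y\in G$, and choose the scale $s$ with $s/2<d(x,y)\le s$. Let $E_x$ and $E_y$ be the exceptional sets in (5) for $x$ and $y$ at this scale. By (3),
$$\mu_{x,s}(E_x\cup E_y)\le\mu_{x,s}(E_x)+\mu_{y,s}(E_y)+0.4\le0.9.$$
So some $c$ lies in neither set. The triangle inequality through $f(c)$ gives $|f(x)-f(y)|\le2(Ms/8)^{1/\alpha}$. Since $2^\alpha\le4$,
$$|f(x)-f(y)|^\alpha\le Ms/2\le M\,d(x,y).$$

*Part 2.* Index the coordinates by the nodes of a binary tree of depth $m$. For small $b>0$, assign to the leaf $\omega\in\{0,1\}^m$ the point $\sum_{i=1}^mb^ie_{\omega_1\cdots\omega_i}$.

For two leaves that split at a node $v$, the ratio (1) tends to $|r_{v0}-r_{v1}|^\alpha/2$ as $b\to0$. For different nodes, these limits are independent copies of $W$. Call $v$ *blocked* if its limit exceeds $M$. Since $\alpha<2$, the stable tail asymptotics show that this has probability $p\ge c_\alpha/M$. For each outcome and all sufficiently small $b$, a set satisfying (6) must omit one of the two subtrees of every blocked node.

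Let $T_i$ be the largest fraction of leaves that can be kept under this restriction in a tree of depth $i$, and let $a_i=\mathrm E\,T_i$. With $T_i'$ an independent copy of $T_i$,
$$T_{i+1}=\tfrac12(T_i+T_i')-\tfrac12\min\{T_i,T_i'\}\,\mathbf 1\{\text{the root is blocked}\}.$$
Since $\min\{T_i,T_i'\}\ge T_iT_i'$, we get $a_{i+1}\le a_i-pa_i^2/2$. Hence $1/a_{i+1}\ge1/a_i+p/2$, and $a_m\le2/(2+pm)$.

By Fatou's lemma, for some $b>0$ every rule deletes an expected fraction of at least $pm/(4+2pm)$ of the points. Some point is deleted with at least this probability. ∎

## C Proof of Theorem 1

Constants may depend on $\alpha,\lambda,\eta$. Fix $\theta\in(0,\frac12]$ with $4/(1-\theta)^2\le4+\eta$, and put $\epsilon'=\lambda\epsilon/(1+\epsilon)$. Then
$$(1-\epsilon)^\lambda\le1-\epsilon',\qquad1+\epsilon'\le(1+\epsilon)^\lambda. \tag{9}$$
For a large constant $C_1$, set
$$M=\left(\frac{C_1\kappa^q\log n}{\epsilon}\right)^{1/(1-\lambda)},\qquad B=\kappa^qM^\lambda,\qquad\delta=\frac{2C_0\log n}M.$$
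We may assume $M\ge e$ and $B\ge\gamma$. The definitions give
$$B\delta=\frac{2C_0\epsilon}{C_1},\qquad\frac{B\log n}\epsilon=\frac M{C_1},\qquad M^{\lambda-1}\le\frac{\epsilon}{C_1\log2}. \tag{10}$$

Fix distinct $x,y\in X$. Let $W$ denote their ratio (1), and let
$$U=|\tilde f(x)-\tilde f(y)|^q/d(x,y)^\lambda.$$
By (7), $0\le U\le B$. By Lemma 3, both points lie in $G$ except with probability at most $\delta$. When they do, $U=W^\lambda$ and $W\le M$.

*The bias.* We always have $|U-W^\lambda|\le B+(W^\lambda-M^\lambda)_+$. Therefore
$$|\mathrm E\,U-\gamma|\le B\delta+\int_M^\infty\lambda t^{\lambda-1}\Pr(W>t)\,dt\le B\delta+\frac{3\lambda}{1-\lambda}M^{\lambda-1}.$$
By (10), we can fix $C_1$ so large that
$$|\mathrm E\,U-\gamma|\le\theta\gamma\epsilon'. \tag{11}$$

*The variance.* We have
$$\mathrm{Var}(U)\le\mathrm E(U-\gamma)^2\le\mathrm E\left[(W^\lambda-\gamma)^2\,\mathbf 1\{W\le M\}\right]+B^2\delta.$$
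If $\lambda<\frac12$, the first term is at most $\mathrm{Var}(W^\lambda)=\lambda^2\gamma^2V$. If $\lambda\ge\frac12$, it is at most
$$\gamma^2+M^{2\lambda-1}\,\mathrm E\min\{W,M\}\le\gamma^2+M^{2\lambda-1}(1+3\log M)\le CB^2\delta.$$
The last step uses $\log M\le C\log n$, which holds because $\epsilon\ge1/n$ and $\kappa\le n^{1/\alpha}$. In both cases, (10) gives
$$\mathrm{Var}(U)\le\sigma^2:=\lambda^2\gamma^2V+CB\epsilon.$$

*The tail bound.* Let $\bar U$ be the average of $U$ over the $k$ independent coordinates of $\Phi$, and let $\tau=(1-\theta)\gamma\epsilon'$. Bernstein's inequality gives
$$\Pr\left(|\bar U-\mathrm E\,U|>\tau\right)\le2\exp\left(-\frac{k\tau^2}{2\sigma^2+2B\tau/3}\right).$$
Take $k=\lceil2\tau^{-2}(2\sigma^2+2B\tau/3)\log n\rceil$. The right side is then at most $2/n^2$. There are fewer than $n^2/2$ pairs, so with positive probability no pair fails.

For such an outcome, (11) gives $|\bar U/\gamma-1|\le\epsilon'$ for every pair. Since
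$$\hat d(\Phi(x),\Phi(y))=d(x,y)\,(\bar U/\gamma)^{1/\lambda},$$
the required accuracy follows from (9). Finally,
$$k\le\frac{4(1+\epsilon)^2}{(1-\theta)^2}\,V\,\frac{\log n}{\epsilon^2}+\frac{CB\log n}\epsilon+1\le(4+\eta)V\frac{\log n}{\epsilon^2}+C'M,$$
by (10) and $(1+\epsilon)^2\le1+3\epsilon$. This is (8). ∎

## D Proof of Theorem 2

A set with fewer than $n$ points may be padded arbitrarily. We use the comparison
$$|v|_q\le|v|_r\le k^{1/q-1/r}|v|_q,\qquad0<q\le r. \tag{12}$$

*Part 1.* We use the diamond configuration of [4, 13], with a potential suited to $q<1$.

In $\{0,1\}^{2^m}$, start with one edge, from the all-zero vector to the all-one vector. Given an edge $(x,y)$, split the coordinates where $x$ and $y$ differ into two equal halves. Obtain $u$ from $x$ by changing the first half, and $v$ by changing the second. The four children of the edge are $(x,u)$, $(u,y)$, $(x,v)$ and $(v,y)$. Note that $\|u-v\|_1=\|x-y\|_1$. After $m=\lfloor\log_4n\rfloor$ generations there are at most $4^m\le n$ points.

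Define the slope of an edge as $Y=(\Phi(y)-\Phi(x))/\|y-x\|_1$, so that $|Y|_q\le A$. The slopes of its children have the form $Y\pm a$ and $Y\pm b$, where
$$\frac{a-b}2=\frac{\Phi(u)-\Phi(v)}{\|u-v\|_1}.$$
Put $w_j=\max\{|a_j|,|b_j|\}$ and $z_j=1+|Y_j|+w_j$. The lower bound on the distance between $\Phi(u)$ and $\Phi(v)$ gives $|w|_q\ge1$. Also, $z_j-1$ is the largest absolute value among the four child slopes in coordinate $j$. Hence $|z|_q^q\le1+4A^q\le5A^q$. Hölder's inequality gives
$$1\le\frac1k\sum_jw_j^q\le\left(\frac1k\sum_jw_j^2z_j^{q-2}\right)^{q/2}(5A^q)^{1-q/2}. \tag{13}$$

Let $\phi$ satisfy $\phi(0)=\phi'(0)=0$ and $\phi''(t)=(1+|t|)^{q-2}$. Because $q<1$, we have $0\le\phi(t)\le|t|/(1-q)$. Assign to an edge the potential $P(Y)=\frac1k\sum_j\phi(Y_j)$.

On $[Y_j-w_j,Y_j+w_j]$ we have $\phi''\ge z_j^{q-2}$. So the average potential of the four children exceeds $P(Y)$ by at least
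$$\frac1{4k}\sum_j(a_j^2+b_j^2)z_j^{q-2}\ge c_1:=\tfrac14(5A^q)^{-(2-q)/q},$$
where we used (13). Following the child of largest potential for $m$ generations, we reach an edge with $P(Y)\ge c_1m$. By (12),
$$c_1m\le\frac{|Y|_1}{1-q}\le\frac{A\,k^{1/q-1}}{1-q}.$$
This proves Part 1.

*Part 2.* For any chain $x_0,\dots,x_r$ in $X$, (12) gives
$$\|x_r-x_0\|_\alpha\le|\Phi(x_r)-\Phi(x_0)|_1\le\sum_i|\Phi(x_i)-\Phi(x_{i-1})|_1\le Ak^{1/q-1}\sum_i\|x_i-x_{i-1}\|_\alpha.$$
Thus $\kappa\le Ak^{1/q-1}$. For the points $x_i=e_1+\dots+e_i$, $0\le i<n$, we have $\|x_i-x_j\|_\alpha=|i-j|^{1/\alpha}$ and $\rho(x_i,x_j)=|i-j|$. This gives the stated value of $\kappa$.

*Part 3.* Let $s=-q\in(0,1)$, and take the points $2^{-1/\alpha}e_i$, $1\le i\le n$, which are at mutual distance one. Each difference $\Delta$ of two images satisfies
$$A^{-s}\le\frac1k\sum_j|\Delta_j|^{-s}\le1.$$
In particular, $|\Delta_j|\ge k^{-1/s}$ for every pair and every $j$. Sort the images by coordinate $j$. A pair whose ranks differ by $r$ then has $|\Delta_j|^{-s}\le kr^{-s}$. Averaging over pairs and coordinates,
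$$A^{-s}\le\frac{2k}{n-1}\sum_{r<n}r^{-s}\le Ckn^{-s}.$$

*Part 4.* This is the argument of [12]. Let $N$ be the largest power of two with $2N+1\le n$. Take the origin, the vectors $e_1,\dots,e_N$, and the rows $h_1,\dots,h_N$ of a Hadamard matrix. For linear $\Phi$, orthogonality and (12) give
$$N^{1+2/\alpha}\le\sum_i|\Phi(h_i)|_2^2=N\sum_i|\Phi(e_i)|_2^2\le N^2A^2k^{2/q-1}.$$

*Part 5.* We count the configurations used by Larsen and Nelson [11]. Let $N=\lfloor n/2\rfloor$ and $s=\lfloor(10\epsilon)^{-2}\rfloor$, so that $4\le s\le\sqrt n/100$. Choose a list $S_1,\dots,S_N$ of distinct $s$-subsets of $\{1,\dots,N\}$. Since $\binom Ns\ge n^{s/2}$, there are at least $n^{sN/4}$ such lists.

Consider the Euclidean points $e_1,\dots,e_N$ and $y_i=s^{-1/2}\sum_{j\in S_i}e_j$. The distance from $y_i$ to $e_j$ is $\sqrt2$ if $j\notin S_i$, and at most $\sqrt2(1-5\epsilon)$ otherwise. This set embeds into $l_\alpha$ with distortion $1+\epsilon$, by Gaussian projections and the law of large numbers.

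Suppose that every resulting set embeds into $l_q^k$ with distortion $1+\epsilon$. After both maps, the two kinds of distances are at least $\sqrt2$ and at most $\sqrt2(1-2\epsilon)$, respectively. Translate the image of $e_1$ to the origin. All images then lie in the ball $|v|_q\le2$.

Put $r=\min\{q,1\}$, so that $|v-v'|_q^r$ is a metric. In this metric, the two kinds of distances differ by at least $2r\epsilon$. By comparing volumes, the ball has an $(r\epsilon/3)$-net of size at most $(C/\epsilon)^{k/r}$. The net points nearest to the $2N$ images therefore determine the whole list $S_1,\dots,S_N$. Hence
$$(C/\epsilon)^{2Nk/r}\ge n^{sN/4},$$
which proves Part 5. ∎
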